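# Exact Laws of Large Numbers for Fractionally Integrated Moving Average Stable Processes Sampled at Increasing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractionally integrated moving average stable processes obey a law of large numbers in $L^p$, $p<\alpha$, along times that grow like a power. We determine how far this law can be improved. The process is symmetric $\alpha$-stable with $1<\alpha<2$, has order $0<d<1-1/\alpha$, and comes from a nonzero causal kernel with exponential decay. For deterministic nondecreasing times and positive weights, we bound the maximal partial sum from above and from below by one double sum of codifferences. When the times and the total weight tend to infinity, the strong law holds if and only if a Kolmogorov-type series formed from this sum converges. We deduce the critical logarithmic growth of the times, and we construct times $t_j\sim j$ along which the sample mean is almost surely unbounded. Among the same sampling schemes, we also characterize those for which the strong law holds under every centered Lévy noise with a finite moment of order $\alpha$.

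## 1. Introduction

This work concerns averages of a long-memory process with infinite variance that is observed at irregular times. Let $1<\alpha<2$, $0<d<1-1/\alpha$ and $H=d+1/\alpha$. Following the finite-variance construction of Marquardt (2006), Feltes and Lopes (2020) introduced the fractionally integrated moving average (FIMA) stable process

$$Y(t)=\int_{\mathbb R}f(t-x)\,dL_\alpha(x),\qquad f(t)=\frac{\mathbf 1_{\{t>0\}}}{\Gamma(d)}\int_0^t g(s)(t-s)^{d-1}ds. \tag{1.1}$$

Here $L_\alpha$ is a symmetric $\alpha$-stable Lévy process, and $g\neq0$ is a causal kernel with exponential decay. They showed that when $\int g\ne0$ the codifference $\tau(t)$ of $Y$ decays like $t^{-\alpha(1-H)}$. They also stated that $S_n=\sum_{j\le n}Y(t_j)$ satisfies $S_n/n\to0$ in $L^p$, $1<p<\alpha$, when $t_j$ grows like a power of $j$. We ask how slowly the times may grow, whether the convergence is almost sure, and what its rate is.

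All three answers come from a stable analogue of the formula for the variance of a sum. For $t_1\le\dots\le t_n$, we prove that

$$\Big(\mathbb E\max_{l\le n}|S_l|\Big)^{\alpha}\asymp\sum_{1\le i\le j\le n}\frac{|\tau(t_j-t_i)|}{(j-i+1)^{2-\alpha}}, \tag{1.2}$$

with constants independent of $n$ and of the times. For nondecreasing $t_j\to\infty$, we then prove that

$$\frac{S_n}{n}\to0\ \text{ a.s.}\quad\Longleftrightarrow\quad\sum_{1\le i\le j<\infty}\frac{|\tau(t_j-t_i)|}{j^{\alpha}\,(j-i+1)^{2-\alpha}}<\infty. \tag{1.3}$$

For example, let $\int g\ne0$ and $t_j=(\log j)^\gamma$. The $L^p$ law holds exactly when $\gamma>1$, and the strong law holds exactly when $\gamma>(1-d)/(1-H)$. Yet $t_j/j\to1$ does not imply the strong law, and we find the exact speed of this convergence that does.

The closest earlier results are the following. For associated variables with finite variance, Birkel (1989) proved that the series in (1.3), with $\alpha=2$ and covariances in place of $\tau$, is sufficient for the strong law. Exact conditions on weights are known for independent observations (Jamison et al., 1965; Chen et al., 1996). For dependent heavy-tailed sequences, Louhichi and Soulier (2000) and Nane et al. (2008) give sufficient conditions. Grahovac et al. (2026) treat time integrals of mixed moving averages with integrable kernels. Ould Haye and Philippe (2026) obtain limit distributions for long-memory moving averages with finite variance at renewal times. We know of no earlier estimate like (1.2), and of no necessary and sufficient condition on the sampling times for a long-memory stable process.

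Section 2 collects the notation and three preliminary lemmas. Section 3 proves (1.2) with general positive weights and settles the weak law. Section 4 proves (1.3), constructs the examples and treats other Lévy noises. Section 5 gives our conclusions.

## 2. Definitions and Preliminary Results

We normalize $L_\alpha$ so that $X=\int h\,dL_\alpha$ has characteristic function $\exp(-|u|^\alpha\|h\|_\alpha^\alpha)$, and we write $\|X\|_\alpha=\|h\|_\alpha$. Then $X$ has the law of $\|X\|_\alpha L_\alpha(1)$. The variable $L_\alpha(1)$ has a bounded density, and $\lambda^\alpha\mathbb P(|L_\alpha(1)|>\lambda)$ has a finite positive limit (see Samorodnitsky and Taqqu, 1994).

Throughout, $\alpha$, $d$ and $H$ are as in Section 1. The kernel $g$ is measurable, is not zero almost everywhere, vanishes on $(-\infty,0)$, and satisfies $|g(t)|\le Ce^{-ct}$ for some $C,c>0$. Unless we say otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $\alpha$, $d$, $g$ and the moment order $p$.

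The codifference of $Y$ is
$$\tau(t)=2\|Y(0)\|_\alpha^\alpha-\|Y(t)-Y(0)\|_\alpha^\alpha.$$
Put $\theta=\alpha(1-H)=\alpha(1-d)-1$, so that $0<\theta<\alpha-1$. We distinguish two cases, each with its own comparison kernel $\kappa$ and exponent $\eta$:

- **(L)** $\int g\ne0$. Here $\kappa(t)=(1+t)^{d-1}\mathbf 1_{\{t\ge0\}}$ and $\eta=\theta$. After a change of sign we assume $\int g>0$.
- **(S)** $\int g=0$. Here $\kappa(t)=(1+t)^{d-2}\mathbf 1_{\{t\ge0\}}$ and $\eta=\alpha-1$.

**Lemma 2.1.**

(a) *The function $f$ is continuous, $f\not\equiv0$ and $|f|\lesssim\kappa$. In case (L) there is $R>0$ such that $f\gtrsim\kappa$ on $[R,\infty)$.*

(b) *The function $\tau$ is even and continuous, and $\tau(0)>0$. In case (L), $|\tau(t)|\lesssim(1+|t|)^{-\theta}$, and $\tau(t)\gtrsim t^{-\theta}$ for large $t$. In case (S), $|\tau(t)|\lesssim(1+|t|)^{-1-\theta}$.*

**Proof.** (a) The function $f$ is the convolution of a bounded function and a locally integrable one, both supported in $[0,\infty)$, so it is continuous. Its Laplace transform is $z^{-d}$ times that of $g$, so $f\not\equiv0$. For $s\le t/2$ we have $|(t-s)^{d-1}-t^{d-1}|\lesssim st^{d-2}$, and the range $s>t/2$ contributes an exponentially small amount to (1.1). Hence $\Gamma(d)f(t)=t^{d-1}\int g+O(t^{d-2})$, which gives (a).

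(b) The first sentence follows from $0\ne f\in L^\alpha$. For real $a,b$,
$$\big||a|^\alpha+|b|^\alpha-|a-b|^\alpha\big|\le5|a|^{\alpha-1}|b|.$$
For $|b|\le|a|$ this follows from the mean value theorem. For $|b|>|a|$, exchange $a$ and $b$ and use $|b|^{\alpha-1}|a|\le|a|^{\alpha-1}|b|$.

Take $a=f(x)$ and $b=f(x+t)$ with $t\ge1$, and integrate. This gives
$$|\tau(t)|\lesssim\int_0^\infty x^{(d-1)(\alpha-1)}(x+t)^{d-1}dx\asymp t^{-\theta}.$$
In case (S), the bound on $f(x+t)$ supplies another factor $t^{-1}$. In case (L), use $a^\alpha+b^\alpha-|a-b|^\alpha\ge\min(a,b)^\alpha$ for $a,b\ge0$ to get
$$\tau(t)\ge c\int_R^\infty(x+t)^{\alpha(d-1)}dx-Ct^{d-1}.$$
Since $\theta<1-d$, the first term dominates for large $t$. $\square$

Random variables are *associated* if any two coordinatewise nondecreasing functions of them have nonnegative covariance, whenever it exists. Nondecreasing functions of independent variables are associated, and association passes to limits in distribution (Esary et al., 1967). Therefore integrals of nonnegative functions against $L_\alpha$ are associated. The same holds for integrals against a centered square-integrable process with independent increments. The next lemma is due in essence to Newman and Wright (1982).

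**Lemma 2.2.** *Let $X_1,\dots,X_n$ be centered and associated, with partial sums $Z_l$. For $\lambda>0$,*
$$\mathbb P\Big(\max_{l\le n}|Z_l|>\lambda\Big)\le\frac2\lambda\,\mathbb E\big(|Z_n|-\lambda/2\big)_+.$$

**Proof.** Let $T$ be the first $l$ with $Z_l>\lambda$, and let $E=\{T\le n\}$. The indicator of $\{T\le l\}$ is nondecreasing in the $X_j$. Hence
$$\mathbb E[Z_n-Z_T;E]=\sum_{l<n}\mathbb E[X_{l+1};T\le l]\ge0.$$
It follows that $\lambda\mathbb P(E)\le\mathbb E[Z_n;E]\le\frac\lambda2\mathbb P(E)+\mathbb E(Z_n-\lambda/2)_+$. Add the corresponding bound for the variables $-X_j$. $\square$

The next lemma is the classical necessary condition for boundedness of a stable process (see Samorodnitsky and Taqqu, 1994, chapter 10).

**Lemma 2.3.** *Let $X_n=\int h_n\,dL_\alpha$ and $h^*=\sup_n|h_n|$. For a finite family, $\mathbb E\max_n|X_n|\gtrsim\|h^*\|_\alpha$. For an infinite sequence with $h^*\notin L^\alpha$, $\sup_n|X_n|=\infty$ almost surely.*

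**Proof.** Consider a finite family, and partition $\mathbb R$ into sets $E_m$ on which $|h_m|=h^*$. The vector $(X_n)_n$ is the sum of the independent symmetric vectors $\xi_m=(\int_{E_m}h_n\,dL_\alpha)_n$. Lévy's inequality gives
$$\mathbb P\big(\max_m\|\xi_m\|_\infty>\lambda\big)\le2\,\mathbb P\big(\max_n|X_n|>\lambda\big).$$
The tail estimate and the bounded density give $\mathbb P(u|L_\alpha(1)|\le1)\le(1+cu^\alpha)^{-1/\alpha}$ for all $u\ge0$. Apply this to the $m$-th coordinate of each $\xi_m$, and use $\prod(1+x_m)\ge1+\sum x_m$. We obtain
$$\mathbb P\big(\max_n|X_n|>\lambda\big)\ge\tfrac12\Big[1-\big(1+c\lambda^{-\alpha}\|h^*\|_\alpha^\alpha\big)^{-1/\alpha}\Big].$$
The choice $\lambda=\|h^*\|_\alpha$ proves the first claim.

For an infinite sequence with $h^*\notin L^\alpha$, passing to the limit gives $\mathbb P(\sup_n|X_n|=\infty)\ge1/2$. A symmetric stable law gives every measurable linear subspace probability $0$ or $1$ (Dudley and Kanter, 1974). Apply this to the subspace of bounded sequences. $\square$

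## 3. Main Results I

Given deterministic times $t_j$ and weights $w_j>0$, we write from now on
$$S_n=\sum_{j\le n}w_jY(t_j),\qquad W_n=\sum_{j\le n}w_j,\qquad\mu_n=\sum_{j\le n}w_j\delta_{t_j}.$$
For nondecreasing times, put $V_0=0$ and
$$V_n=\sum_{1\le i\le j\le n}\frac{w_iw_j\,|\tau(t_j-t_i)|}{(w_i+\dots+w_j)^{2-\alpha}}. \tag{3.1}$$

### 3.1 The Energy of a Design

**Definition 3.1.** A *design* is a finite positive measure $\mu$ on $\mathbb R$ with finite support. For a design, set
$$U_\mu(x)=\int\kappa(t-x)\,\mu(dt),\qquad A_\mu(r)=\int\mu([t-r,t+r])^{\alpha-1}\mu(dt).$$
Its *energy* is $\mathcal E(\mu)=\sum_{m\ge0}2^{-m\theta}A_\mu(2^m)$ in case (L), and $\mathcal E(\mu)=A_\mu(1)$ in case (S).

**Lemma 3.1.** *Let $\mu$ be a design.*

(a) *For $0<s\le r$, $A_\mu(r)\lesssim(r/s)^{\alpha-1}A_\mu(s)$.*

(b) *For $r>0$, $\int\mu([x,x+r])^\alpha dx\asymp rA_\mu(r)$.*

(c) *Suppose $\mu(\mathbb R)=1$. If $\mu$ is supported in an interval of length $\ell$, then $\mathcal E(\mu)\gtrsim(1+\ell)^{-\eta}$. If $a,q\geq0$ and $\mu([t-r,t+r])\le a+qr$ for all $t$ and all $r\ge1$, then $\mathcal E(\mu)\lesssim a^{\alpha-1}+q^\eta$.*

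**Proof.** (a) Let $m_i=\mu([is,(i+1)s))$ and $l=\lceil r/s\rceil$. By the inequalities of Hölder and Minkowski,
$$A_\mu(r)\le\sum_im_i\Big(\sum_{|j-i|\le l}m_j\Big)^{\alpha-1}\le(2l+1)^{\alpha-1}\sum_im_i^\alpha\le(2l+1)^{\alpha-1}A_\mu(s).$$

(b) The integral equals $\int\mu(dt)\int_{t-r}^t\mu([x,x+r])^{\alpha-1}dx$, which is at most $rA_\mu(r)$. The middle third of the inner range contributes at least $(r/3)A_\mu(r/3)$. Now apply (a).

(c) We have $A_\mu(r)=1$ for $r\ge\ell$. The lower bound follows in case (L) from the term with $1+\ell\le2^m<2(1+\ell)$, and in case (S) from (a). The upper bound follows from $A_\mu(r)\le a^{\alpha-1}+\min(1,qr)^{\alpha-1}$ and $0<\theta<\alpha-1$. $\square$

In case (L), the first assertion below is a one-sided form of Wolff's inequality (Hedberg and Wolff, 1983). The second assertion connects it with the codifference.

**Proposition 3.1.** *For every design, $\|U_\mu\|_\alpha^\alpha\asymp\mathcal E(\mu)$. If $t_1\le\dots\le t_n$, then $V_n\asymp\mathcal E(\mu_n)$.*

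**Proof.** In case (S),
$$\mu([x,x+1])\lesssim U_\mu(x)\le\sum_{l\ge0}\kappa(l)\,\mu([x+l,x+l+1]).$$
Since $\sum\kappa(l)<\infty$, Minkowski's inequality and Lemma 3.1(b) give the first assertion.

In case (L), $U_\mu\asymp\sum_{m\ge0}u_m$, where $u_m(x)=2^{m(d-1)}\mu([x,x+2^m])$. The lower bound follows from $(\sum u_m)^\alpha\ge\sum u_m^\alpha$ and Lemma 3.1(b). For the upper bound, telescoping and $\alpha-1<1$ give
$$\Big(\sum_mu_m\Big)^\alpha\le\alpha\sum_mu_m\Big(\sum_{l\ge m}u_l\Big)^{\alpha-1}\le\alpha\sum_{m\le l}u_mu_l^{\alpha-1}.$$
For $m\le l$,
$$\int u_mu_l^{\alpha-1}dx=2^{m(d-1)}\int\mu(dt)\int_{t-2^m}^tu_l(x)^{\alpha-1}dx\le2^{md}\,2^{l(d-1)(\alpha-1)}A_\mu(2^l).$$
Sum first over $m\le l$, and note that $d+(d-1)(\alpha-1)=-\theta$. This proves the first assertion.

Now let $\mu=\mu_n$ with ordered times. For $i\le j$, put $W_{ij}=W_{ji}=w_i+\dots+w_j$, and let $c_{ij}=w_iw_jW_{ij}^{\alpha-2}$ for all $i,j$. Fix $i$ and $r$, and write $M=\mu([t_i-r,t_i+r])$. Then
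$$M^{\alpha-1}\le\sum_{j:\,|t_j-t_i|\le r}w_jW_{ij}^{\alpha-2}\le2\int_0^Mu^{\alpha-2}du.$$
The left inequality holds because $W_{ij}\le M$. For the right one, the sums over $j\ge i$ and over $j\le i$ are lower Riemann sums of the decreasing function $u^{\alpha-2}$. Consequently, for each fixed $s>0$,
$$\sum_{|t_i-t_j|\le r}c_{ij}\asymp A_\mu(r),\qquad\sum_{i,j}\frac{c_{ij}}{(1+|t_i-t_j|)^s}\asymp\sum_{m\ge0}2^{-ms}A_\mu(2^m). \tag{3.2}$$

Also $V_n\asymp\sum_{i,j}c_{ij}|\tau(t_i-t_j)|$, so Lemma 2.1(b) gives $V_n\lesssim\mathcal E(\mu)$. Here we take $s=\theta$ in case (L). In case (S) we take $s=1+\theta>\alpha-1$ and use Lemma 3.1(a).

Conversely, $\tau$ is bounded away from zero on some interval $[-\delta,\delta]$. Hence $V_n\gtrsim A_\mu(\delta)\gtrsim A_\mu(r_0)$ for each fixed $r_0$, which settles case (S). In case (L), choose $r_0$ so that $\tau(t)\gtrsim(1+t)^{-\theta}$ for $t>r_0$. Take $s=\theta$ in (3.2). The pairs at distance at most $r_0$ contribute $\lesssim A_\mu(r_0)\lesssim V_n$, and the other pairs contribute $\lesssim V_n$ by the choice of $r_0$. $\square$

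### 3.2 Two-Sided Bounds and the Weak Law

Since $f$ may change sign, a lower bound has to exclude cancellation. Define
$$F_\mu(x)=\int f(t-x)\,\mu(dt),\qquad F_\mu^*(x)=\sup_I\Big|\int_If(t-x)\,\mu(dt)\Big|,$$
where $I$ ranges over all intervals. Thus $S_n=\int F_{\mu_n}dL_\alpha$.

**Lemma 3.2.** *There is a positive $\varphi\in L^1(\mathbb R)$ such that $U_\mu\le\varphi*F_\mu^*$ for every design $\mu$. In case (L), even $U_\mu\le\varphi*|F_\mu|$.*

**Proof.** Constants can be absorbed into $\varphi$.

In case (L), $f_-$ is supported in $[0,R]$ and $\int f_+=\infty$. Choose $R'>R$ with $\int_0^{R'}f_+\ge4\int f_-$, and let $\varphi(t)=2^{-|t|/R'}$. On any interval of length $R'$, $\varphi$ varies by a factor of at most $2$. Hence $\varphi*f_-\le\frac12\varphi*f_+$, and so $\varphi*f\ge\frac12\varphi*f_+\ge0$. For $t\ge0$,
$$\varphi*f_+(t)\ge\int_{t+R}^{t+R+1}\varphi(t-s)f(s)\,ds\gtrsim\kappa(t).$$
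Since $\varphi$ is even, $\varphi*F_\mu(x)=\int(\varphi*f)(t-x)\,\mu(dt)\gtrsim U_\mu(x)$.

In case (S), take a compact interval $I_0$ of positive length on which $f$ has no zero. Then $F_\mu^*(y)\gtrsim\mu(y+I_0)$. With $\varphi(t)=(1+|t|)^{d-2}$,
$$\varphi*F_\mu^*(x)\gtrsim\int\mu(dt)\int_{t-I_0}\varphi(x-y)\,dy\gtrsim\int\varphi(x-t)\,\mu(dt)\ge U_\mu(x).\qquad\square$$

**Theorem 3.1.** *Let $1\le p<\alpha$, $w_j>0$ and $t_1\le\dots\le t_n$. Then*
$$\Big(\mathbb E\max_{l\le n}|S_l|^p\Big)^{\alpha/p}\asymp V_n.$$
*In case (L), also $\|S_n\|_\alpha^\alpha\asymp V_n$. In both cases, and for times in any order,*
$$\mathbb P\Big(\max_{l\le n}|S_l|>\lambda\Big)\lesssim\lambda^{-\alpha}\mathcal E(\mu_n),\qquad\lambda>0. \tag{3.3}$$

**Proof.** Write $S_l=S_l'-S_l''$, where $S'$ and $S''$ are formed with the kernels $f_+$ and $f_-$. Each is a sequence of partial sums of centered associated variables. Since $f_\pm\lesssim\kappa$, both $\|S_n'\|_\alpha^\alpha$ and $\|S_n''\|_\alpha^\alpha$ are $\lesssim\mathcal E(\mu_n)$ by Proposition 3.1.

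A symmetric $\alpha$-stable variable satisfies $\mathbb E(|X|-\lambda/2)_+\lesssim\|X\|_\alpha^\alpha\lambda^{1-\alpha}$. Thus Lemma 2.2 gives (3.3). Integrating (3.3) and using Proposition 3.1 gives the upper bounds.

For ordered times, the indices with $t_j$ in a given interval are consecutive. Hence $F^*_{\mu_n}\le2\max_{l\le n}|F_{\mu_l}|$. Proposition 3.1, Lemma 3.2, Young's inequality and Lemma 2.3 now give
$$V_n^{1/\alpha}\asymp\|U_{\mu_n}\|_\alpha\lesssim\Big\|\max_{l\le n}|F_{\mu_l}|\Big\|_\alpha\lesssim\mathbb E\max_{l\le n}|S_l|.$$
In case (L), Lemma 3.2 also gives $\|U_{\mu_n}\|_\alpha\lesssim\|F_{\mu_n}\|_\alpha=\|S_n\|_\alpha$. $\square$

**Remark 3.1.** In case (L), Theorem 3.1 and Lemma 3.1(c) show that every positively weighted mean of observations from a window of length $\ell$ has scale $\gtrsim(1+\ell)^{H-1}$, however many observations it uses.

The condition for the weak law depends on none of $\alpha$, $d$ and $g$. Its sufficiency is in the spirit of Blum and Hanson (1960).

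**Theorem 3.2.** *Let $1\le p<\alpha$. For arbitrary real times and positive weights, $S_n/W_n\to0$ in $L^p$ if and only if*
$$q_n:=\sup_x\mu_n([x,x+1])/W_n\to0.$$

**Proof.** Proposition 3.1 and Lemma 3.1(c) give $\|S_n/W_n\|_\alpha^\alpha\lesssim q_n^\eta$, which proves sufficiency.

Suppose that $\|S_n/W_n\|_\alpha\to0$ but $q_n\not\to0$. Along a subsequence, suitable translates of $\mu_n/W_n$ converge vaguely to a nonzero finite measure $\nu$. Since $f$ is continuous and vanishes at infinity, Fatou's lemma shows that $\int f(t-x)\,\nu(dt)=0$ for almost every $x$. But $f$ is a nonzero $L^2$ function supported on a half-line, so its Fourier transform is nonzero almost everywhere. Therefore $\hat\nu=0$, a contradiction. $\square$

## 4. Main Results II

### 4.1 The Strong Law

Let $b_n>0$ be nondecreasing with $b_n\to\infty$. For integers $k\ge\lfloor\log_2b_1\rfloor$, define
$$B_k=\{j:2^k\le b_j<2^{k+1}\},\qquad\nu_k=2^{-k}\sum_{j\in B_k}w_j\delta_{t_j},\qquad U_k=U_{\nu_k}.$$
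Define also
$$G=\sup_n\frac{U_{\mu_n}}{b_n},\qquad G_f=\sup_n\frac{|F_{\mu_n}|}{b_n}.$$
Thus $G_f(x)$ is the largest effect that a unit jump of the noise at time $x$ has on the normalized sums.

For normalizations other than $b_n=W_n$ we assume the following condition.

**(T)** There is $D$ such that, for every $x$, $\lfloor\log_2b_j\rfloor$ takes at most $D$ values on $\{j:t_j\in[x,x+1]\}$.

Condition (T) holds for every $b_n$ if the gaps $t_{j+1}-t_j$ are bounded away from zero. It also holds if $b_j/b_i$ is bounded over the pairs with $|t_j-t_i|\le1$.

Because of the long memory, all blocks $B_k$ depend on the same remote past. Part (c) of the next lemma is the key step for necessity. It controls each $U_k$ by the values of $G$ near the times of its own block.

**Lemma 4.1.** *Let $t_j$ be nondecreasing with $t_j\to\infty$.*

(a) *We have $\frac12G\le\sup_kU_k\le2G$ and $G\le8\,\varphi*G_f$.*

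(b) *If $b_n=W_n$ and $\{G>c\}$ has finite measure for every $c>0$, then (T) holds.*

(c) *Under (T), there are linear operators $T_k$ such that $U_k\lesssim T_kG$ and*
$$\sum_k\|T_kh\|_q^q\le C_{q,d,D}\|h\|_q^q\qquad\text{for }1/(1-d)<q<\infty.$$

**Proof.** (a) For $n\in B_k$ we have $U_{\mu_n}/b_n\le\sum_{l\le k}2^{l-k}U_l$. For $n=\max B_k$ we have $U_k\le2U_{\mu_n}/b_n$. This proves the first claim.

The restriction of $2^k\nu_k$ to an interval is either zero or of the form $\mu_j-\mu_i$, with $i<j$, $j\in B_k$ and $\mu_0=0$. Hence $F^*_{\nu_k}\le4G_f$, and Lemma 3.2 gives the second claim.

(b) Suppose that $\lfloor\log_2W_j\rfloor$ takes at least three values on $\{j:t_j\in[x,x+1]\}$. This set then contains indices $i<j$ with $W_j\ge2W_i$. So $\mu_j([x,x+1])\ge W_j/2$, and $G\ge\kappa(2)/2$ on $[x-1,x]$. By the hypothesis on $G$, such points $x$ form a bounded set. A bounded set contains $t_j$ for only finitely many $j$, so (T) follows.

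(c) Put $T_k=0$ if $B_k$ is empty. Otherwise let $c_k+1$ and $c_k'$ be the first and last times of the block, and let $J_k=[c_k,c_k']$.

Every point $x$ lies in at most $D+1$ of these intervals. Indeed, $x\in J_k$ implies either $c_k+1\in[x,x+1]$ or $c_k+1<x\le c_k'$. The first holds for at most $D$ indices $k$ by (T). The second holds for at most one, because the blocks are ordered.

Write $h_k=h\mathbf 1_{J_k}$. Define $T_kh=h_k$ on $[c_k,\infty)$, and
$$T_kh(c_k-y)=\int_0^1s^{-d}h_k(c_k+sy)\,ds,\qquad y>0.$$
Minkowski's inequality gives $\|T_kh\|_q\le\big(1+\int_0^1s^{-d-1/q}ds\big)\|h_k\|_q$. The integral is finite for $q>1/(1-d)$, so the bounded overlap of the $J_k$ gives the norm estimate.

On $[c_k,\infty)$ we have $U_k\le2G\mathbf 1_{J_k}$, since $U_k$ vanishes to the right of $J_k$. To prove $U_k\lesssim T_kG$ to the left of $c_k$, it therefore suffices to show
$$\kappa(t+y)\lesssim\int_0^1s^{-d}\kappa(t-sy)\,ds,\qquad t\ge1,\ y>0, \tag{4.1}$$
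and to sum over the points $t=t_j-c_k$ of the block with their weights.

Let $s_0=\min(1,t/y)$. For $s\le s_0$ we have $\kappa(t-sy)\ge\kappa(t)$, so the right side of (4.1) is at least $\kappa(t)s_0^{1-d}$. The left side is at most
$$\kappa(t)\Big(\frac{1+t}{1+t+y}\Big)^{1-d}\le\kappa(t)(2s_0)^{1-d}.\qquad\square$$

**Theorem 4.1.** *Let $w_j>0$, and let $t_j$ and $b_j>0$ be nondecreasing and tend to infinity. Assume that $b_n=W_n$ or that (T) holds. The following are equivalent:*

(i) *$S_n/b_n\to0$ almost surely;*

(ii) $\sum_n(V_n-V_{n-1})/b_n^\alpha<\infty$;

(iii) $\sum_k\mathcal E(\nu_k)<\infty$;

(iv) $G\in L^\alpha(\mathbb R)$.

*If they fail, then $\limsup_n|S_n|/b_n=\infty$ almost surely. The implication (iii)$\Rightarrow$(i) holds for arbitrary real times and every nondecreasing $b_n\to\infty$.*

**Proof.** (iii)$\Rightarrow$(i). Put
$$M_k=2^{-k}\max_{n\in B_k}\Big|\sum_{j\in B_k,\,j\le n}w_jY(t_j)\Big|,$$
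with $M_k=0$ for an empty block. By (3.3), $\mathbb P(M_k>\varepsilon)\lesssim\varepsilon^{-\alpha}\mathcal E(\nu_k)$. The Borel–Cantelli lemma gives $M_k\to0$ almost surely. For $n\in B_k$,
$$|S_n|/b_n\le\sum_{l\le k}2^{l-k}M_l, \tag{4.2}$$
and the right side tends to zero.

(iv)$\Rightarrow$(iii). By Lemma 4.1(b), condition (T) holds under either assumption. Proposition 3.1 and Lemma 4.1(c) with $q=\alpha$ give
$$\sum_k\mathcal E(\nu_k)\asymp\sum_k\|U_k\|_\alpha^\alpha\le C\|G\|_\alpha^\alpha.$$

(i)$\Rightarrow$(iv). If $G\notin L^\alpha$, then $G_f\notin L^\alpha$ by Lemma 4.1(a) and Young's inequality. By Lemma 2.3, $S_n/b_n$ is then almost surely unbounded. This also proves the assertion about the $\limsup$.

(ii)$\Leftrightarrow$(iii). Let $n_k=\max\{n:b_n<2^{k+1}\}$. Exchanging the order of summation gives
$$\sum_n\frac{V_n-V_{n-1}}{b_n^\alpha}\asymp\sum_k2^{-k\alpha}V_{n_k}\asymp\sum_k\Big\|\sum_{l\le k}2^{l-k}U_l\Big\|_\alpha^\alpha. \tag{4.3}$$
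The last sum is at least $\sum_k\|U_k\|_\alpha^\alpha$ by positivity. It is at most $2^\alpha\sum_k\|U_k\|_\alpha^\alpha$ by the triangle inequality and Young's inequality for sequences. $\square$

For $w_j=1$ and $b_n=n$, condition (ii) is the series in (1.3).

### 4.2 Lower Bounds and Examples

In this subsection $w_j=1$ and $1\le p<\alpha$. The blocks are $B_k=\{2^k\le j<2^{k+1}\}$, so each $\nu_k$ is a probability measure. Constants may also depend on the parameters of the times. For $n\in B_k$ we have $q_n\le\sum_{l\le k}2^{l-k}\sup_x\nu_l([x,x+1])$. Hence, by Theorem 3.2,
$$\sup_x\nu_k([x,x+1])\to0\quad\Longrightarrow\quad S_n/n\to0\text{ in }L^p. \tag{4.4}$$

We first find how far the growth assumption can be relaxed. Put $\gamma^*=1+1/\eta$. Thus $\gamma^*=(1-d)/(1-H)$ in case (L), and $\gamma^*=\alpha/(\alpha-1)$ in case (S).

**Corollary 4.1.**

(a) *If $t_j\to\infty$ is nondecreasing and $S_n/n\to0$ almost surely, then $t_n/(\log n)^{\gamma^*}\to\infty$.*

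(b) *Let $t_j=(\log j)^\gamma$ with $\gamma>0$. Then $S_n/n\to0$ in $L^p$ if and only if $\gamma>1$, and almost surely if and only if $\gamma>\gamma^*$.*

**Proof.** (a) Let $\ell_k=t_{2^{k+1}}-t_{2^k}$. Theorem 4.1 and Lemma 3.1(c) give $\sum_k(1+\ell_k)^{-\eta}<\infty$. By Jensen's inequality,
$$m\Big(1+\frac{t_{4^m}-t_1}m\Big)^{-\eta}\le\sum_{k=m}^{2m-1}(1+\ell_k)^{-\eta}\to0.$$
Hence $t_{4^m}/m^{\gamma^*}\to\infty$, and (a) follows by monotonicity.

(b) For $\gamma\le1$, the difference $t_n-t_{\lceil n/2\rceil}$ is bounded, so $q_n\not\to0$. Then the $L^p$ law fails by Theorem 3.2, and the strong law fails by (a).

For $\gamma>1$, the gaps within $B_k$ are of order $k^{\gamma-1}2^{-k}$. So $\ell_k\asymp k^{\gamma-1}$ and $\nu_k([t-r,t+r])\lesssim2^{-k}+rk^{1-\gamma}$. Thus (4.4) applies, and Lemma 3.1(c) gives $\mathcal E(\nu_k)\asymp k^{-(\gamma-1)\eta}$. This is summable exactly when $\gamma>\gamma^*$. $\square$

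Next we show that power growth alone does not give almost sure convergence.

**Corollary 4.2.** *Let $K,\beta>0$, and let $\varepsilon_j>0$ be nonincreasing with limit $0$. Consider the sequences of times satisfying*
$$|t_j-Kj^\beta|\le\varepsilon_jj^\beta\quad\text{for all }j. \tag{4.5}$$
*For all of them, $S_n/n\to0$ in $L^p$. If $\sum_j\varepsilon_j^{\alpha-1}/j<\infty$, then for all of them $S_n/n\to0$ almost surely. If this series diverges, there is a strictly increasing one for which $\limsup_n|S_n|/n=\infty$ almost surely.*

**Proof.** Put $e_k=\varepsilon_{2^k}$. The series converges exactly when $\sum_ke_k^{\alpha-1}$ does. For $i,j\in B_k$ we have $|i^\beta-j^\beta|\asymp|i-j|2^{k(\beta-1)}$. Thus (4.5) implies
$$\nu_k([t-r,t+r])\lesssim e_k+2^{-k}+r2^{-k\beta}.$$
So (4.4) applies, and Lemma 3.1(c) gives
$$\mathcal E(\nu_k)\lesssim e_k^{\alpha-1}+2^{-k(\alpha-1)}+2^{-k\beta\eta}. \tag{4.6}$$
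If the series converges, the implication (iii)$\Rightarrow$(i) of Theorem 4.1 gives the strong law.

Suppose that the series diverges. Fix a small $c\in(0,1/\varepsilon_1)$, and let $m_k$ be the largest power of $2$ not exceeding $\max(1,ce_{k+1}2^k)$. Cut $B_k$ into consecutive runs of $m_k$ indices. On the run starting at $i$, set
$$t_j=Ki^\beta+\lambda_iK(j^\beta-i^\beta),$$
where $\lambda_i\in(0,1]$ is so small that the run has diameter at most $1$.

These times are strictly increasing. For $j\in B_k$,
$$|t_j-Kj^\beta|\lesssim(m_k-1)2^{k(\beta-1)}\le c\,\varepsilon_jj^\beta,$$
so (4.5) holds when $c$ is small. On the other hand,
$$\mathcal E(\nu_k)\ge A_{\nu_k}(1)\ge(m_k2^{-k})^{\alpha-1}\ge(ce_{k+1}/2)^{\alpha-1}.$$
This is not summable, and Theorem 4.1 completes the proof. $\square$

In particular, the sample mean can be almost surely unbounded along strictly increasing times $t_j=j+O\big(j(\log j)^{-1/(\alpha-1)}\big)$. No larger power of the logarithm allows this.

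For exact powers we obtain the rate. Its logarithmic factor is the one known for independent stable variables (Chover, 1966). For linear fractional stable motion, see Takashima (1989) and Nane et al. (2008).

**Corollary 4.3.** *Let $t_j=j^\beta$ with $\beta>0$, and put $\rho=\max(1/\alpha,\,1-\beta\eta/\alpha)$. Then $V_n\asymp n^{\alpha\rho}$. For $a\ge0$, almost surely,*
$$\limsup_n\frac{|S_n|}{n^\rho(\log n)^a}=\begin{cases}0,&a>1/\alpha,\\ \infty,&a\le1/\alpha.\end{cases}$$

**Proof.** Estimate (4.6) holds with $e_k=0$. The reverse inequality follows from $A_{\nu_k}(1)\ge2^{-k(\alpha-1)}$ and Lemma 3.1(c). Hence $2^k\|U_k\|_\alpha\asymp2^{k\rho}$. For $n\in B_k$ with $k\ge1$ we have $2^{k-1}U_{k-1}\le U_{\mu_n}\le\sum_{l\le k}2^lU_l$, and so $V_n\asymp n^{\alpha\rho}$.

Now take $b_n=n^\rho(\log(n+1))^a$. Condition (T) holds, because $|t_j-t_i|\le1$ implies $j/i\le2^{1/\beta}$. For this normalization, the $k$-th term of the middle series in (4.3) is of order $k^{-a\alpha}$. Apply Theorem 4.1. $\square$

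**Remark 4.1.** The ordering of the times is needed in Corollary 4.1(a). For $m=1,2,\dots$ in turn, observe the string of times $m+1,\dots,2m$ a total of $R_m\ge1$ times. By Corollary 4.3 with $\beta=1$, all partial sums within this string are almost surely $o(m)$, uniformly. Hence $S_n/n\to0$ almost surely for every choice of the $R_m$, although $t_n$ can tend to infinity arbitrarily slowly.

**Remark 4.2.** The argument for theorem 4.5 of Feltes and Lopes (2020) requires $\|n^{-1}\sum_{j\le n}g(t_j-\cdot)\|_1\to0$, whereas this norm is at least $|\int g|$. We have not used that theorem. Corollary 4.2 proves its conclusion whenever $t_j/j^\beta$ has a finite positive limit.

### 4.3 Other Lévy Noises

Since $f\in L^\alpha\cap L^2$, formula (1.1) also defines a process when $L_\alpha$ is replaced by a centered Lévy process $L$ with $\mathbb E|L(1)|^\alpha<\infty$. Let $L^{\alpha,\infty}$ denote the functions $h$ with $\sup_{\lambda>0}\lambda^\alpha|\{|h|>\lambda\}|<\infty$. For independent observations the analogue of $G$ is the sequence $w_n/W_n$. The next theorem is therefore a FIMA counterpart of the results of Jamison et al. (1965) and Chen et al. (1996).

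**Theorem 4.2.** *Let $t_j\to\infty$ be nondecreasing, $w_j>0$ and $b_n=W_n\to\infty$. Then $S_n/W_n\to0$ almost surely for every centered Lévy noise with $\mathbb E|L(1)|^\alpha<\infty$ if and only if $G\in L^{\alpha,\infty}$.*

**Proof.** We use Marcinkiewicz interpolation in the following form. A sublinear operator $Q$ that is bounded on $L^q$ and on $L^2$, where $1\le q<\alpha$, preserves $L^{\alpha,\infty}$. Indeed, splitting $h$ at height $\lambda$ gives
$$|\{|Qh|>\lambda\}|\le C\lambda^{-q}\int_{|h|>\lambda}|h|^q+C\lambda^{-2}\int_{|h|\le\lambda}h^2\le C_h\lambda^{-\alpha}.$$

*Sufficiency.* Let $G\in L^{\alpha,\infty}$. Since $G\le1$, also $G\in L^2$. Lemma 4.1(b) gives (T). By Lemma 4.1(c), the operator $h\mapsto(\sum_k|T_kh|^2)^{1/2}$ is bounded on $L^q$ for $1/(1-d)<q\le2$. Therefore
$$\Psi:=\Big(\sum_kU_k^2\Big)^{1/2}\in L^{\alpha,\infty}\cap L^2.$$

Let $\sigma^2$, $\Pi$ and $N$ be the Gaussian variance, the Lévy measure and the jump measure of $L$. Put $\Delta=\{(x,z):|z|>1,\ |z|\Psi(x)>1\}$. Since $1<\alpha<2$, the weak bound on $\Psi$ gives $\int\min(z^2\Psi^2,|z|\Psi)\,dx\le C|z|^\alpha$. Hence
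$$\iint_\Delta|z|\Psi(x)\,dx\,\Pi(dz)<\infty,\qquad\sigma^2\!\int\Psi^2dx+\iint_{\Delta^c}z^2\Psi(x)^2dx\,\Pi(dz)<\infty. \tag{4.7}$$

Split the noise into the compensated jumps in $\Delta$ and a remainder $L'$. The first part contributes to $M_k$ at most
$$C\iint_\Delta|z|U_k(x)\,\big[N(dx,dz)+dx\,\Pi(dz)\big].$$
We have $U_k\le\Psi$, and $U_k\to0$ wherever $\Psi<\infty$. By (4.7) and dominated convergence, this contribution tends to zero almost surely.

The process $L'$ is centered and has independent increments. It is square-integrable, because $\Psi$ is locally bounded away from zero. Let $M_k'$ be its contribution to $M_k$. Apply Lemma 2.2 to the kernels $f_+$ and $f_-$, using $(|u|-\lambda/2)_+\le u^2/(2\lambda)$. This gives
$$\mathbb P(M_k'>\varepsilon)\le C\varepsilon^{-2}\Big(\sigma^2\!\int U_k^2dx+\iint_{\Delta^c}z^2U_k(x)^2dx\,\Pi(dz)\Big),$$
which is summable by (4.7). Thus $M_k\to0$ almost surely, and (4.2) gives the strong law.

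*Necessity.* Let $G\notin L^{\alpha,\infty}$. Convolution with $\varphi$ preserves $L^{\alpha,\infty}$, so $G_f\notin L^{\alpha,\infty}$ by Lemma 4.1(a). Choose $\lambda_i>0$ with $\lambda_i^\alpha|\{G_f>\lambda_i\}|\ge i^{\alpha+2}$, and put $z_i=i/\lambda_i$. Since $G_f$ is bounded, $z_i\to\infty$. Let $L$ be the symmetric compound Poisson process with Lévy measure
$$\Pi=\sum_{i\ge1}i^{-2}z_i^{-\alpha}(\delta_{z_i}+\delta_{-z_i}).$$
It has a finite moment of order $\alpha$.

The expected number of jumps of size $z_i$ at points where $z_iG_f(x)>i$ is at least $1$, and these counts are independent Poisson variables. Hence $|z|G_f(x)$ is almost surely unbounded over the jumps $(x,z)$ of $L$.

Condition on the positions and absolute sizes of the jumps. Each $S_n/W_n$ is then a series with independent random signs. For any $\lambda$, one of these series has a term of modulus greater than $\lambda$. By symmetry, that series exceeds $\lambda$ in modulus with conditional probability at least $1/2$. Thus $S_n/W_n$ is unbounded with probability at least $1/2$. $\square$

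## 5. Conclusions

For a FIMA stable process with a nonzero causal kernel of exponential decay, the codifference determines the size of positively weighted maximal sums along ordered times (Theorem 3.1). When the times and the total weight tend to infinity, it also decides the strong law (Theorem 4.1). In terms of the function $G$, stable noise requires exactly $G\in L^\alpha$, while the class of centered noises with a finite moment of order $\alpha$ requires exactly $G\in L^{\alpha,\infty}$ (Theorem 4.2).

The $L^p$ law of Feltes and Lopes (2020) extends precisely to the sampling schemes in which the largest share of the weight in a unit interval tends to zero. Under power growth alone, it cannot be strengthened to almost sure convergence. For times observed out of order, our condition for the strong law remains sufficient, but we have no characterization in that case.
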